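# Exact Separation Does Not Locate the Nucleolus of a Supermodular Cost Game

Claude

*Autonomous unpublished manuscript*

**Abstract**

If a most dissatisfied coalition of a cooperative game can be found in polynomial time, then so can an element of the least core. We ask whether the same holds for the nucleolus (taken over all efficient allocations), and show that it does not unless P = NP. We construct supermodular cost games in which the maximum dissatisfaction problem is solvable exactly in polynomial time and the least core is an explicit line segment. Yet it is NP-hard to decide which end of the segment the nucleolus is close to. In particular, it is NP-hard to estimate one agent's share to within $1/30$ of the total cost. With value and exact separation oracles, this task takes $2^{n/2}/n^{O(1)}$ queries for $n$ agents. These results also hold for totally balanced games.

We then show what an exact separation oracle can achieve for supermodular costs. With $2^{2/\epsilon}$ plus polynomially many oracle calls, one can compute the exact nucleolus of a nearby game, not necessarily supermodular, whose costs differ from the given ones by at most $\epsilon$ times the least core value. We prove that $2^{\Omega(1/\epsilon)}$ calls are necessary.

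## 1 Introduction

Suppose that a group of agents must divide a joint cost, and that for any proposed division we can tell which subgroup has the most reason to complain. Is this enough to find the most stable division?

A *cooperative game* $(N,v)$ consists of a set $N$ of $n\ge2$ agents and a cost $v(S)$ for each coalition $S\subseteq N$, with $v(\emptyset)=0$. It is a *supermodular cost game* if $v$ is nonnegative and its *second differences*

$$v(S\cup\{i,j\})-v(S\cup\{i\})-v(S\cup\{j\})+v(S)\qquad(i\ne j,\ \ i,j\notin S)$$

are nonnegative. Such costs model congestion, and are common in scheduling (Schulz and Uhan 2010).

Write $x(S)=\sum_{i\in S}x_i$, and let $\mathcal S$ be the family of coalitions other than $\emptyset$ and $N$. An allocation $x\in\mathbb R^N$ is *efficient* if $x(N)=v(N)$. The *dissatisfaction* of $S$ is $e(x,S)=x(S)-v(S)$. The *least core* is the set of optimal allocations in

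$$z^*=\min\{z:\ x(N)=v(N),\ \ e(x,S)\le z\text{ for all }S\in\mathcal S\},$$

and $z^*$ is the *least core value*. Separation for this linear program amounts to the following problem.

**$x$-maximum dissatisfaction problem ($x$-MD).** *Given an efficient allocation $x$, find $S\in\mathcal S$ that maximizes $e(x,S)$.*

The least core may contain many allocations. The standard way to choose among them is the *nucleolus* $\nu(v)$ (Schmeidler 1969). It is the unique efficient allocation that lexicographically minimizes the list of dissatisfactions, sorted from largest to smallest. Like Schulz and Uhan, we do not impose individual rationality, which cannot be met when costs are supermodular and not additive. This version is also called the prenucleolus. The two versions agree when the core is non-empty, that is, when $z^*\le0$.

Schulz and Uhan (2010, 2013) turned exact or approximate oracles for $x$-MD into algorithms for the least core of supermodular cost games. In the February 2009 version of the first paper, they asked how hard the nucleolus of these games is to compute, and whether their oracle framework can approximate it. Behind this lies a question about cooperative games in general: *does a polynomial-time algorithm for $x$-MD give one for the nucleolus?*

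There are good reasons to hope so. The nucleolus is determined by at most $n$ linear programs resembling the one above (Maschler et al. 1979). Faigle et al. (2001) showed that an algorithm for $x$-MD yields an element of the prekernel inside the least core, and for convex games this element is the nucleolus. Könemann and Toth (2020) obtained the nucleolus whenever $x$-MD has a suitable dynamic program, and Könemann et al. (2020) obtained it for weighted matching games. Conversely, the classical hardness results, such as those for spanning tree games (Faigle et al. 1998) and flow games (Deng et al. 2009), concern games in which $x$-MD is already hard.

We show that the answer is no. Let the *width* $\omega_i$ be the difference between the largest and smallest share of agent $i$ in the least core. With an exact $x$-MD oracle, the ellipsoid method finds both shares, and their midpoint estimates $\nu_i$ to within $\omega_i/2$. Our main result is that this factor cannot be improved.

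- For every fixed $\epsilon\in(0,1/2)$, there is a class of supermodular cost games with polynomial-time $x$-MD in which estimating $\nu_i$ to within $(1/2-\epsilon)\omega_i$ is NP-hard. The width of the agent in question is at least $2v(N)/29$. Computing the nucleolus exactly is $\mathrm{FP}^{\mathrm{NP}}$-hard (Theorem 3.2).
- If the game is given by value and exact $x$-MD oracles, such an estimate needs $2^{n/2}/n^{O(1)}$ queries, even with randomization (Theorem 3.3).

These results rule out allocations close to the nucleolus. One may instead ask for the nucleolus of a game whose costs are within $\epsilon z^*$ of $v$. For supermodular cost games given by these two oracles, we show that this is possible in polynomial time for fixed $\epsilon$, and that the optimal dependence of the number of queries on $\epsilon$ is $2^{\Theta(1/\epsilon)}$ (Theorems 4.1 and 4.2).

The closest earlier work is by Ebert and Ellerbrock (2026). They study the subroutine used in the scheme of Maschler et al., namely $x$-MD restricted to coalitions outside a given linear subspace. They show that this restriction can make the problem harder, and that it can be traded for a small approximation error. They also show that the nucleolus can be exponentially sensitive to the costs. Hardness of the subroutine does not by itself make the nucleolus hard, since the game determines which subspaces occur and an algorithm need not follow the scheme. Our lower bounds concern the nucleolus itself and apply to all algorithms.

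Two ideas in our proofs come from the study of combinatorial auctions. Sets that matter under a side constraint can be hidden from price queries (Badanidiyuru et al. 2012), and a submodular function can have peaks at many well-separated sets (Dobzinski and Vondrák 2013).

**Organization of this work.** Section 2 constructs the hard games and determines their least core and nucleolus. Section 3 solves $x$-MD for these games and derives the lower bounds. Section 4 treats approximation by perturbing the costs. One longer proof is deferred to the appendix.

## 2 A class of games whose least core is a segment

We will use two properties of the nucleolus. The first, immediate from the definition, is that it lies in the least core. The second is a standard optimality condition.

**Lemma 2.1.** *Let $(N,v)$ be any cooperative game with nucleolus $\nu$, and let $a\in\mathbb R^N$ be nonzero with $a(N)=0$. Then*

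$$\max_{S:\,a(S)>0}e(\nu,S)=\max_{S:\,a(S)<0}e(\nu,S).$$

*Proof.* Suppose that the left side is larger. For small $\theta>0$, passing to $\nu-\theta a$ lowers the largest dissatisfaction among coalitions with $a(S)\ne0$. It leaves the dissatisfaction of every coalition with $a(S)=0$ unchanged. This is a lexicographic improvement, a contradiction. The other case is symmetric. ∎

### 2.1 The games

Our games add an imbalance charge to a single-machine scheduling cost. Fix an integer $K\ge2$ and an even integer $k\ge27K^2$, and put $T=\lceil3\log_2k\rceil$ and $h=k/2+1$. Let $\mathcal X$ be the family of $h$-element subsets of $\{1,\dots,k\}$. We define a game $v_g$ for every function $g:\mathcal X\to[0,1]\cap\mathbb Q$.

There are $n=2k+2T+1$ agents. Agent $i$ has a *level* $\ell_i$ and an *imbalance* $a_i$, as follows.

| Agents | Level | Imbalance |
|---|---|---|
| agent $0$ | $T$ | $0$ |
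| $t^+$ and $t^-$, for $t=1,\dots,T$ | $t$ | $2^t$ and $-2^t$ |
| $B^+=\{b_1^+,\dots,b_k^+\}$ | $0$ | $1$ |
| $B^-=\{b_1^-,\dots,b_k^-\}$ | $0$ | $-1$ |

We call the members of $B^+\cup B^-$ *base agents*. Note that $a(N)=0$.

Agent $i$ has a job of length $p_i=2^{\ell_i+1}+4K^2$. The minimum total waiting time of the jobs of $S$ on one machine is

$$w(S)=\sum_{\{i,j\}\subseteq S,\ i\ne j}\min\{p_i,p_j\}.$$

Let $A$ consist of agent $0$ and of both agents $t^+,t^-$ for every $t$ with $T-t$ odd. For $X\in\mathcal X$, define the *hidden coalition*

$$H_X=A\cup\{b_i^+:i\in X\}\cup\{b_i^-:i\notin X\}.$$

It contains $k$ base agents, and $a(H_X)=2$. The imbalance charge is

$$u(S)=\begin{cases}0&\text{if }a(S)=0,\\ \max\{a(S),\,2K^2\}&\text{if }a(S)>0,\\ \max\{-a(S),\,2K\}&\text{if }a(S)<0,\end{cases}$$

with one exception: if $g(X)>0$, then $u(H_X)=4-g(X)$. Finally, let $v_g=w+u$.

**Lemma 2.2.** *The game $(N,v_g)$ is a supermodular cost game, and $v_g(N)\le29\cdot2^T$.*

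*Proof.* Clearly $v_g\ge0$ and $v_g(\emptyset)=0$. For all $S$,

$$0\le u(S)-|a(S)|\le2K^2.\tag{2.1}$$

Fix agents $i\ne j$. The second differences of $|a(S)|$ are at least $-2\min\{|a_i|,|a_j|\}$. By (2.1), those of $u(S)-|a(S)|$ are at least $-4K^2$. Those of $w$ equal $\min\{p_i,p_j\}$, which is at least $2\min\{|a_i|,|a_j|\}+4K^2$. So $v_g$ is supermodular.

There are $3$ pairs of agents whose lower level is $T$. For $1\le j<T$, there are $4j+3$ pairs whose lower level is $T-j$. Hence

$$v_g(N)=w(N)\le2^{T+1}\Big(3+\sum_{j\ge1}\frac{4j+3}{2^j}\Big)+(4K^2+2)\binom n2\le28\cdot2^T+(2K^2+1)n^2.$$

Since $k\ge108$, we have $n\le3k$. The last term is therefore at most $27K^2k^2\le k^3\le2^T$. ∎

### 2.2 Key properties of the least core and the nucleolus

Define the efficient allocation $\bar x$ by $\bar x_i=\frac12\sum_{j\ne i}\min\{p_i,p_j\}$. Counting pairs gives

$$\bar x(S)-w(S)=\frac12\sum_{i\in S,\ j\notin S}\min\{p_i,p_j\},$$

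a special case of an identity of Schulz and Uhan (2010) for scheduling games.

For $t=0,\dots,T$, let $N_t=\{i:\ell_i\ge t\}$ and $\Delta_t(S)=|N_t\cap S|-|N_t\setminus S|$. Put $c_0=2+4K^2$ and $c_t=2^t$ for $t\ge1$. Then $\min\{p_i,p_j\}$ is the sum of $c_t$ over all $t$ with $i,j\in N_t$. Consequently, for every $y\in\mathbb R^N$,

$$e(\bar x+y,S)=Z-Q(S)-u(S)+y(S),\tag{2.2}$$

where

$$Z=\frac18\sum_{t=0}^Tc_t\big(|N_t|^2-1\big),\qquad Q(S)=\frac18\sum_{t=0}^Tc_t\big(\Delta_t(S)^2-1\big).$$

Every $|N_t|$ is odd, so $Q\ge0$. Call $S$ *halving* if $Q(S)=0$, that is, if $\Delta_t(S)=\pm1$ for all $t$.

The union of $A$ with any $k$ base agents is halving. Thus there are halving coalitions of every even imbalance between $-k$ and $k$. There are also halving coalitions of imbalance $1$ and $-1$. To obtain them, start from $A$ together with half of $B^+$ and half of $B^-$. Then add a suitable base agent if $\Delta_0=-1$, or remove one if $\Delta_0=1$.

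**Theorem 2.3.** *For every $g$, the game $(N,v_g)$ has the following properties.*

*(a) The least core value is $Z$, and the least core is $\{\bar x+\lambda a:-1\le\lambda\le1\}$.*

*(b) Let $g^*=\max_Xg(X)$. The nucleolus is $\bar x+\lambda^*a$, where*

$$\lambda^*=\begin{cases}1-\dfrac{2K+1}{2K^2+1}&\text{if }g^*=0,\\[2ex] -1+\dfrac{6-g^*}{2K+2}&\text{if }g^*>0.\end{cases}$$

*In particular, $\lambda^*\ge1-2/K$ in the first case, and $\lambda^*<-1+3/K$ in the second.*

*Proof.* (a) Call $S$ *tight* if it is halving and $a(S)=0$. Tight coalitions exist, and the complement of a tight coalition is tight. If $y(N)=0$, then by (2.2) the dissatisfactions of such a pair are $Z+y(S)$ and $Z-y(S)$. So $z^*\ge Z$.

By (2.1) and (2.2), all dissatisfactions under $\bar x+\lambda a$ are at most $Z$ when $|\lambda|\le1$. Thus $z^*=Z$, and the segment lies in the least core. Halving coalitions of imbalance $2K^2$ and $-2K$ exclude every $\lambda$ with $|\lambda|>1$.

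It remains to show that a vector $y$ that sums to zero on $N$ and on every tight coalition is a multiple of $a$. The union of $A$ with any half of $B^+$ and any half of $B^-$ is tight. So $y$ is constant on $B^+$ and constant on $B^-$. After subtracting a multiple of $a$, we may assume that $y$ takes one value $\mu$ on all base agents. We claim that now $y=0$.

For $t=0,\dots,T$, let $U_t$ consist of agent $0$ and all agents $s^\pm$ with $s>t$. Let $G_0$ consist of half of $B^+$ and half of $B^-$. For $t\ge1$, let $G_t$ consist of

- the agent $t^+$ and all agents $s^-$ with $1\le s<t$, and
- $k/2-1$ agents of $B^+$ and $k/2+1$ agents of $B^-$.

Then $a(G_0)=0$, and $a(G_t)=2^t-(2^t-2)-2=0$ for $t\ge1$. Moreover, $G_t$ contains exactly half of the base agents and one agent of each pair $s^\pm$ with $s\le t$. Therefore both $(U_t\cap A)\cup G_t$ and $(U_t\setminus A)\cup G_t$ are tight, and

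$$y(U_t\cap A)=y(U_t\setminus A)=-y(G_t)\qquad(t=0,\dots,T).$$

For $t=T$, the first equality gives $y_0=0$. Comparing it for $t-1$ and $t$ gives $y_{t^+}+y_{t^-}=0$. Now $y(N)=0$ implies $\mu=0$. The second equality then reads $y_{t^+}=\sum_{s<t}y_{s^+}$ for $t\ge1$. By induction, $y=0$.

(b) By (a), the nucleolus is $\bar x+\lambda a$ for some $\lambda\in[-1,1]$. Let $P(\lambda)$ be the minimum of $Q(S)+u(S)-\lambda a(S)$ over coalitions of positive imbalance. Let $M(\lambda)$ be the same minimum over coalitions of negative imbalance. By Lemma 2.1 and (2.2), the nucleolus satisfies $P(\lambda)=M(\lambda)$.

The function $q\mapsto\max\{q,2K^2\}-\lambda q$ is affine on $[1,2K^2]$ and nondecreasing afterwards. Its minimum over $q\ge1$ is thus attained at $q=1$ or $q=2K^2$, and both are imbalances of halving coalitions. Negative imbalances are treated in the same way. Hidden coalitions are halving, and the exception in the definition of $u$ only lowers their charge. Hence

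$$\begin{aligned}M(\lambda)&=\min\{2K+\lambda,\ \ 2K(1+\lambda)\},\\ P(\lambda)&=\min\{2K^2-\lambda,\ \ 2K^2(1-\lambda),\ \ 4-g^*-2\lambda\},\end{aligned}$$

where the last term is present only if $g^*>0$.

Since $M$ is strictly increasing and $P$ is strictly decreasing, it suffices to check that $\lambda^*$ solves $P=M$. If $g^*=0$, then $\lambda^*>0$, and the equation reads $2K^2(1-\lambda)=2K+\lambda$. If $g^*>0$, then $\lambda^*<0$ and $4-g^*-2\lambda^*\le6<2K^2$, so it reads $4-g^*-2\lambda=2K(1+\lambda)$. In each case $\lambda^*$ is the solution. ∎

So the least core does not depend on $g$. But a discount for a single hidden coalition moves the nucleolus from near one end of the least core to near the other.

## 3 Complexity and approximation

### 3.1 The maximum dissatisfaction problem

Next we show that $x$-MD sees almost nothing of $g$. The lemma holds for all vectors $x$, efficient or not.

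**Lemma 3.1.** *Fix $K$. Given $x\in\mathbb Q^N$, one can compute in polynomial time, without access to $g$, a list $\mathcal L(x)\subseteq\mathcal X$ of at most $2k^{K^2}$ sets with the following properties for every $g$.*

*(a) If $X\notin\mathcal L(x)$, then $H_X$ does not maximize $e(x,\cdot)$ over $\mathcal S$ in the game $v_g$.*

*(b) A maximizer can be found in polynomial time from the values of $g$ on $\mathcal L(x)$.*

*Proof.* Let $L=K^2-1$. Let $I^+$ be the indices of the $h+L-1$ agents of $B^+$ with the largest $x$-values. Let $I^-$ be the indices of the $h+L-1$ agents of $B^-$ with the smallest $x$-values. Ties are broken arbitrarily. Define

$$\mathcal L(x)=\{X\in\mathcal X:\ X\subseteq I^+\text{ or }X\subseteq I^-\}.$$

This list has at most $2\binom{h+L-1}{L-1}\le2k^{K^2}$ members.

(a) Let $X\notin\mathcal L(x)$. Choose $i\in X\setminus I^+$ and $j\in X\setminus I^-$, and put $\theta=x_{b_i^+}-x_{b_j^-}$. We compare $H_X$ with two coalitions obtained from it by exchanging base agents. Such exchanges do not change $w$. Recall that $u(H_X)\ge3$.

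First, replace $b_i^+$ by $b_j^-$. The resulting coalition $S_1$ has imbalance $0$, so

$$e(x,S_1)-e(x,H_X)=u(H_X)-\theta\ge3-\theta.$$

Second, note that $I^+\setminus X$ and $I^-\setminus X$ each have at least $L$ elements. Add to $H_X$ a set of $L$ agents of $B^+$ with indices in $I^+\setminus X$, and remove $L$ agents of $B^-$ with indices in $I^-\setminus X$. Each added agent has $x$-value at least $x_{b_i^+}$, and each removed agent has $x$-value at most $x_{b_j^-}$. The resulting coalition $S_2$ has imbalance $2+2L=2K^2$, so

$$e(x,S_2)-e(x,H_X)\ge L\theta-2K^2+3=L(\theta-2)+1.$$

If $\theta\le2$, then $S_1$ is more dissatisfied than $H_X$. Otherwise $S_2$ is.

(b) Let $v_0$ be the game with $g\equiv0$. The cost $v_0(S)$ depends only on $S\cap N_1$, $|S\cap B^+|$ and $|S\cap B^-|$. There are $2^{2T+1}(k+1)^2=O(k^8)$ such triples. For each one, it is best to take the agents of $B^+$ and of $B^-$ with the largest $x$-values. Omitting the two triples that describe $\emptyset$ and $N$, we find a maximizer $S_0$ for $v_0$ in polynomial time.

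We have $v_g\le v_0$, with equality except on hidden coalitions. If some maximizer for $v_g$ is not hidden, then $S_0$ is therefore also a maximizer for $v_g$. Otherwise, by (a), some $H_X$ with $X\in\mathcal L(x)$ is one. So it suffices to compare these candidates. If $S_0$ is itself hidden, then it is on the list by (a) applied to $v_0$, so no further value of $g$ is needed. ∎

### 3.2 Computational complexity

**Theorem 3.2.** *For every fixed $\epsilon\in(0,1/2)$, there is a class of supermodular cost games, each with a designated agent $i$ of width $\omega_i\ge2v(N)/29$, such that:*

*(a) costs can be evaluated, and $x$-MD can be solved exactly, in polynomial time;*

*(b) estimating $\nu_i$ with additive error at most $(1/2-\epsilon)\omega_i$ is NP-hard;*

*(c) computing $\nu_i$ exactly is $\mathrm{FP}^{\mathrm{NP}}$-hard.*

*In particular, for $\epsilon=1/60$, estimating $\nu_i$ with additive error at most $v(N)/30$ is NP-hard.*

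*Proof.* Let $K=\lceil5/(4\epsilon)\rceil$. A game of the class is specified by a Boolean formula in $d$ variables. Let $k$ be the least even integer that is at least $\max\{27K^2,2d+2\}$. Encode an assignment $\xi\in\{0,1\}^d$ by

$$X(\xi)=\{2j-\xi_j:1\le j\le d\}\cup\{2d+1,\dots,d+h\}\in\mathcal X.$$

If $\xi$ satisfies the formula, set $g(X(\xi))=(1+\langle\xi\rangle)/2^d$, where $\langle\xi\rangle$ is the integer with binary expansion $\xi$. Set $g=0$ elsewhere. The game is $v_g$, and the designated agent is $i=T^+$.

By Theorem 2.3(a) and Lemma 2.2, $\omega_i=2^{T+1}\ge2v_g(N)/29$. Part (a) follows from Lemma 3.1.

By Theorem 2.3(b), the value of $\nu_i$ for an unsatisfiable formula exceeds its value for any satisfiable formula in $d$ variables by more than

$$(2-5/K)\,2^T\ge(1-2\epsilon)\,\omega_i.\tag{3.1}$$

An estimate as in (b) therefore decides satisfiability.

The exact value of $\nu_i$ determines $g^*$, and hence the lexicographically largest satisfying assignment, if there is one. Finding this assignment is $\mathrm{FP}^{\mathrm{NP}}$-hard (Krentel 1988), which proves (c). The last claim holds because $v(N)/30\le\frac{29}{60}\omega_i$. ∎

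Greco et al. (2015) showed that computing the nucleolus is in $\mathrm{FP}^{\mathrm{NP}}$ for games whose values can be evaluated in polynomial time. So supermodularity and an exact algorithm for $x$-MD, taken together, do not lower the worst-case complexity.

### 3.3 Oracle complexity

Now suppose that the game is accessed through *value queries*, which return $v(S)$, and *separation queries*, which return an optimal solution of $x$-MD. Ties may be broken by any fixed rule that depends only on $x$ and the set of optimal solutions. The next bound needs no complexity assumption.

**Theorem 3.3.** *Fix $\epsilon\in(0,1/2)$. Consider a randomized algorithm that, for every supermodular cost game and given agent $i$, estimates $\nu_i$ to within $(1/2-\epsilon)\omega_i$ with probability at least $2/3$. For infinitely many $n$, it makes at least $2^{n/2}/n^{O(1)}$ value and separation queries in the worst case, where the constant depends on $\epsilon$. The same holds for additive error $v(N)/30$.*

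*Proof.* Take $K$ and $i$ as in the previous proof. For $X\in\mathcal X$, let $v_X$ be the game in which $g$ is $1$ at $X$ and $0$ elsewhere. A value query distinguishes $v_X$ from $v_0$ only if it asks for $H_X$. By Lemma 3.1(a), the two games have the same set of maximizers at $x$ unless $X\in\mathcal L(x)$.

Suppose that the algorithm makes at most $q$ queries. Fix its random choices and run it on $v_0$. It behaves identically on $v_X$ for all but at most $2qk^{K^2}$ sets $X$. By (3.1), no answer is correct for both games. So for uniformly random $X$, the algorithm fails on $v_X$ with probability at least $2/3-2qk^{K^2}/|\mathcal X|$.

It follows that $q\ge|\mathcal X|/(6k^{K^2})$. Finally, $|\mathcal X|\ge2^k/(2k+2)$ and $k=n/2-O(\log n)$. For error $v(N)/30$, take $\epsilon=1/60$. ∎

The games $v_g$ have empty cores, but this is not the source of the difficulty. A game is *totally balanced* if its restriction to every non-empty coalition has a non-empty core.

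**Corollary 3.4.** *Theorems 3.2 and 3.3 remain true with totally balanced games in place of supermodular cost games. In particular, they hold for the nucleolus of such games defined with individual rationality.*

*Proof.* Add the penalty $z=n\,v_g(N)$ to the cost of every coalition in $\mathcal S$. This does not change the total cost, the least core, the nucleolus, or the solutions of $x$-MD.

Being nonnegative and supermodular with $v_g(\emptyset)=0$, the function $v_g$ is nondecreasing. If any coalition splits its new cost equally, each proper subcoalition therefore pays at most $(1-1/n)(v_g(N)+z)\le z$. So the new game is totally balanced. ∎

## 4 Approximation by perturbing the costs

Since we cannot get close to the nucleolus, we measure the error in the data instead. Call $x$ an *$\eta$-perturbed nucleolus* of $(N,v)$ if $x=\nu(v')$ for some game $v'$ with $v'(N)=v(N)$ and $|v'(S)-v(S)|\le\eta$ for all $S$. The game $v'$ need not be supermodular.

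Here supermodularity does help. At a most dissatisfied coalition, only a few agents can have a large marginal effect. We show that a small change in the costs makes the least core fix the shares of all other agents.

We use two known results.

- For a rational polyhedron of bounded facet complexity, a separation oracle allows us in polynomial time to optimize a linear function and to find a point in the relative interior (Grötschel et al. 1988, Chapter 6).
- The nucleolus has the *reduced game property* (Sobolev 1975; see Peleg and Sudhölter 2007). Let $\nu=\nu(v)$ and $\emptyset\ne J\subseteq N$. Then the restriction of $\nu$ to $J$ is the nucleolus of the game $(J,v_J)$ with $v_J(J)=\nu(J)$ and

$$v_J(P)=\min_{R\subseteq N\setminus J}\{v(P\cup R)-\nu(R)\}\qquad(\emptyset\ne P\subsetneq J).$$

**Theorem 4.1.** *Let $(N,v)$ be an integer-valued supermodular cost game, given by value and exact separation oracles, and let $\epsilon\in(0,1)$ be rational. One can compute a game $v'$ and its nucleolus such that:*

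*(a) $v'$ arises from $v$ by lowering the costs of at most $n$ coalitions in $\mathcal S$, each by at most $\epsilon z^*$;*

*(b) $\nu(v')$ lies in the least core of $v$.*

*The algorithm is deterministic. It makes $2^{2/\epsilon}+\mathrm{poly}$ oracle calls and takes time $2^{O(1/\epsilon)}\,\mathrm{poly}$, where $\mathrm{poly}$ is a polynomial in $n$ and the encoding lengths of $v(N)$ and $\epsilon$.*

*Proof.* Compute $z^*$, and let $\mathrm{LC}$ denote the least core. For efficient $x$, the function $e(x,\cdot)$ is submodular and vanishes at $\emptyset$ and $N$. Hence $e(x,S)+e(x,N\setminus S)\ge0$. It follows that $z^*\ge0$ and

$$|e(x,S)|\le z^*\qquad\text{for all }x\in\mathrm{LC},\ S\subseteq N.\tag{4.1}$$

If $z^*=0$, then by (4.1) the least core is a single point, and we return it with $v'=v$. So let $\eta=\epsilon z^*>0$.

*Step 1: choosing an allocation.* Solve $x$-MD at a point in the relative interior of $\mathrm{LC}$, and let $S_0$ be the answer. Its constraint is tight at that point, so $e(x,S_0)=z^*$ throughout $\mathrm{LC}$. For $i\in N$, put

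$$S_i=S_0\triangle\{i\},\qquad d_i(x)=e(x,S_0)-e(x,S_i).$$

Each $d_i(x)$ equals $\pm x_i$ plus a constant, and is nonnegative on $\mathrm{LC}$. For $x\in\mathrm{LC}$, submodularity gives

$$\sum_{i\in S_0}d_i(x)\le e(x,S_0)-e(x,\emptyset)=z^*,\qquad\sum_{i\notin S_0}d_i(x)\le e(x,S_0)-e(x,N)=z^*.\tag{4.2}$$

Compute a maximizer $\hat x$ over $\mathrm{LC}$ of

$$\Phi(x)=\sum_{i\in N}\min\{d_i(x),\eta\}.$$

This is a linear program with $n$ extra variables, so it can be solved in polynomial time. Let

$$I=\{i:d_i(\hat x)\le\eta\},\qquad J=\{i:d_i(\hat x)\ge\eta\}.$$

By (4.2), $|J|\le2/\epsilon$.

*Step 2: perturbing the costs.* For $i\in I$, set $v'(S_i)=v(S_i)-d_i(\hat x)$. Leave all other costs unchanged. Each of these $S_i$ has positive dissatisfaction under $\hat x$, and so belongs to $\mathcal S$. Thus (a) holds.

Lowering costs cannot lower the least core value, and $\hat x$ has maximum dissatisfaction $z^*$ in $v'$. The least core of $v'$ is therefore

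$$\mathrm{LC}'=\{x\in\mathrm{LC}:\ d_i(x)\ge d_i(\hat x)\text{ for all }i\in I\}.$$

This proves (b).

We claim that every $x\in\mathrm{LC}'$ agrees with $\hat x$ outside $J$. Otherwise $d_i(x)>d_i(\hat x)$ for some $i$ with $d_i(\hat x)<\eta$. Move a little from $\hat x$ towards $x$. The terms of $\Phi$ indexed by $I$ do not decrease, the $i$th term increases, and the remaining terms stay equal to $\eta$. This contradicts the choice of $\hat x$.

*Step 3: computing the remaining shares.* By the claim, $\nu(v')$ agrees with $\hat x$ outside $J$. If $|J|\le1$, efficiency gives $\nu(v')=\hat x$. Otherwise, the reduced game of $v'$ has $v'_J(J)=\hat x(J)$ and

$$v'_J(P)=\hat x(P)-\max\{\hat x(S)-v'(S):\ S\cap J=P\}\qquad(\emptyset\ne P\subsetneq J).$$

To evaluate this maximum, call the separation oracle of $v$ at the efficient allocation

$$\hat x+3nz^*\left(\frac{\mathbf 1_P}{|P|}-\frac{\mathbf 1_{J\setminus P}}{|J\setminus P|}\right),$$

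where $\mathbf 1_P$ is the incidence vector of $P$. The added vector contributes $3nz^*$ to every coalition with $S\cap J=P$, and at least $3z^*$ less to every other coalition. By (4.1), the oracle returns a maximizer of $e(\hat x,S)$ subject to $S\cap J=P$. Comparing it with the modified coalitions that meet $J$ in $P$ gives the maximum for $v'$.

Thus at most $2^{2/\epsilon}$ separation calls identify the coalitions needed to write down $v'_J$; as usual, we let each call report the cost of the coalition it returns. The nucleolus of this explicit game can be computed in time polynomial in its size, by the sequence of linear programs of Maschler et al. (1979). ∎

The exponential dependence on $1/\epsilon$ is unavoidable.

**Theorem 4.2.** *There is a constant $c>0$ such that the following holds for all sufficiently small $\epsilon>0$. Suppose that a randomized algorithm finds an $\epsilon z^*$-perturbed nucleolus of every supermodular cost game with probability at least $2/3$. Then it makes at least $2^{c/\epsilon}$ value and separation queries in the worst case, already on games with $O(1/\epsilon)$ agents.*

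*Proof.* See Appendix A. ∎

## 5 Conclusion

An exact algorithm for the maximum dissatisfaction problem determines the least core. In the worst case, it does not place an agent's nucleolus share essentially better than the midpoint of that agent's range in the least core. This is so even when costs are supermodular and the least core is a segment. For supermodular costs, such an algorithm does give the exact nucleolus of a game within $\epsilon z^*$ of the given one, and the optimal dependence of the number of queries on $\epsilon$ is $2^{\Theta(1/\epsilon)}$.

Our hard games were built for the purpose. It would be interesting to know whether some classical combinatorial optimization game also has an easy separation problem and a hard nucleolus. We also do not know whether the perturbed game in Theorem 4.1 can be kept supermodular.

## A Proof of Theorem 4.2

The notation in this appendix is independent of that in Section 2.

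### A.1 A family of well-separated coalitions

Let $k$ be a large even integer, and let $N=B^+\cup B^-$ consist of two *sides* of $k$ agents each, so that $n=2k$. Put $a_i=\pm1$ for $i\in B^\pm$. A coalition has *type $q$* if it contains $k/2+q$ agents of $B^+$ and $k/2-q$ agents of $B^-$. It then has $k$ members and $a(S)=2q$. The *distance* between $S$ and $S'$ is $|S\triangle S'|$.

**Lemma A.1.** *There is a constant $\delta\in(0,1/10]$ such that the following holds for all large even $k$, with $\rho=\lfloor\delta k\rfloor$. There is a family $\mathcal C$ of coalitions of types $0,\pm1,\pm2$ that is closed under complements and has pairwise distances greater than $2\rho$. Its subfamily $\mathcal H$ of type 1 has $\lceil2^{\delta k}\rceil$ members, and:*

*(a) For distinct $C,C'\in\mathcal H$, there are $U,W\in\mathcal C$ of types 0 and 2 with $\mathbf 1_U+\mathbf 1_W=\mathbf 1_C+\mathbf 1_{C'}$. Every member of type 2 arises in this way.*

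*(b) For distinct $C,C'\in\mathcal H$, there are $U,W\in\mathcal C$, both of type 0, with $\mathbf 1_U+\mathbf 1_W=\mathbf 1_C+\mathbf 1_{N\setminus C'}$.*

*(c) The following two statements hold up to an error of $n^{-2}$ in the $\ell_1$ norm. The average of $\mathbf 1_C$ over $\mathcal H$ is $\frac12\mathbf 1_N+a/k$. For distinct $i,j$ on the same side, its average over the members of $\mathcal H$ containing $i$ but not $j$, minus its average over those containing $j$ but not $i$, is $\mathbf 1_{\{i\}}-\mathbf 1_{\{j\}}$.*

*Proof.* Draw the members of $\mathcal H$ independently and uniformly among the coalitions of type 1. By Hoeffding's (1963) inequality for sampling without replacement, a given pair differs in between $k/4$ and $3k/4$ agents on each side, except with probability $e^{-\Omega(k)}$. For small $\delta$, all pairs therefore have this property with probability tending to 1.

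The statements in (c) hold exactly for the uniform distribution on coalitions of type 1. They involve polynomially many frequencies, each estimated from exponentially many samples. So (c) also holds with probability tending to 1. Fix such an $\mathcal H$, and start $\mathcal C$ with its members and their complements. These have pairwise distances at least $k/2>2\rho$.

Now take in turn each pair of distinct $C,C'\in\mathcal H$ and each $C''\in\{C',N\setminus C'\}$. Choose $U$ of type 0 with $C\cap C''\subseteq U\subseteq C\cup C''$, and define $W$ by $\mathbf 1_U+\mathbf 1_W=\mathbf 1_C+\mathbf 1_{C''}$. Then $W$ has type 2 or type 0, respectively. Add $U$, $W$ and their complements to $\mathcal C$. The distances among these four sets are $|C\triangle C''|$, $n-|C\triangle C''|$ and $n$, all at least $k/2$.

It remains to keep the new sets far from the earlier ones. On each side, $C\triangle C''$ has at least $k/4$ agents, and $U$ must contain a prescribed number of them that is within 1 of half. For large $k$ this leaves at least $2^{k/4}$ choices of $U$.

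There are at most $10|\mathcal H|^2$ earlier sets. A ball of radius $2\rho\le\delta n$ contains at most $2^{nH_2(\delta)}$ sets, where $H_2$ is the binary entropy. So at most $20|\mathcal H|^22^{nH_2(\delta)}$ choices put $U$ or $W$ within distance $2\rho$ of an earlier set. For small $\delta$ this is less than $2^{k/4}$. The earlier sets are closed under complements, so the complements of $U$ and $W$ are far from them as well. ∎

### A.2 The games

Define

$$Z=2k^2+\rho^2,\qquad D=\frac{\rho^2}{4k},\qquad r=\big\lfloor\sqrt{D/40}\big\rfloor,\qquad\beta=r^2,\qquad\eta=\frac{\beta}{100}.$$

Then $D\le\rho/40$ and $\beta\le D/40$, and $D$, $\beta$ and $\eta$ are all $\Theta(k)$. We take $k$ large enough that $\eta\ge1$ and $2r<\rho$.

Let $\psi_s(t)=(\max\{s-t,0\})^2$. For $C\in\mathcal C$, put $\kappa_C=1$ if $C$ has type 0, and $\kappa_C=1-D/\rho^2$ otherwise. Define

$$\begin{aligned}f_0(S)&=2|S|(n-|S|)+\sum_{C\in\mathcal C}\kappa_C\,\psi_\rho(|S\triangle C|),\\ f_H(S)&=f_0(S)+\psi_r(|S\triangle H|)\qquad(H\in\mathcal H).\end{aligned}$$

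The first term of $f_0$ has second differences $-4$, and each $\psi$-term has second differences in $[-2,2]$. The members of $\mathcal C$ are more than $2\rho$ apart, so at most one $\psi_\rho$-term contributes to any second difference. Thus each of these functions $f$ is submodular. Each is also nonnegative, with $f(\emptyset)=f(N)=0$ and $f(\{i\})=2(n-1)$.

It follows that $v(S)=2(n-1)|S|-f(S)$ is supermodular and vanishes on singletons, so it defines a supermodular cost game. We denote these games by $v_0$ and $v_H$. Multiplying them by $4k$ makes them integer-valued.

We write an efficient allocation as $x=2(n-1)\mathbf 1_N+y$. Then $y(N)=0$ and $e(x,S)=f(S)+y(S)$. On $\mathcal C$, the function $f_0$ equals $Z$ for type 0 and $Z-D$ for the other types. In every game $f\le Z$, with equality on a complementary pair of coalitions. So every game has least core value $Z$.

**Lemma A.2.** *No allocation is an $\eta$-perturbed nucleolus of both $v_0$ and $v_H$, for any $H\in\mathcal H$.*

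*Proof.* By Lemma 2.1, an $\eta$-perturbed nucleolus $x$ of either game satisfies, in that game,

$$\Big|\max_{a(S)>0}e(x,S)-\max_{a(S)<0}e(x,S)\Big|\le2\eta.\tag{A.1}$$

Let $x$ be an $\eta$-perturbed nucleolus of $v_0$. We show that it violates (A.1) in $v_H$.

*The vector $y$ is close to a multiple of $a$.* The perturbed game has least core value at most $Z+\eta$, so $f_0(S)+y(S)\le Z+2\eta$ for all $S$. Applying this to coalitions and their complements gives

- $|y_i|\le Z+2\eta\le n^2$ for all $i$;
- $|y(U)|\le2\eta$ for all $U\in\mathcal C$ of type 0;
- $|y(C)|\le D+2\eta\le2D$ for all $C\in\mathcal C$.

By Lemma A.1(b), $|y(C)-y(C')|\le4\eta$ for all $C,C'\in\mathcal H$. Let $\lambda$ be the mean of $y$ on $B^+$, so that its mean on $B^-$ is $-\lambda$. Take inner products with $y$ in Lemma A.1(c). The errors are at most $1\le\eta$. We obtain $|y(C)-2\lambda|\le5\eta$ for $C\in\mathcal H$, and $|y_i-y_j|\le5\eta$ for $i,j$ on the same side.

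Hence $2|\lambda|\le D+7\eta$, and $|y_i|\le|\lambda|+5\eta\le D$ for all $i$. Using Lemma A.1(a) and complements, we also obtain

$$|y(C)-\lambda a(C)|\le12\eta\qquad\text{for all }C\in\mathcal C.\tag{A.2}$$

*Only members of $\mathcal C$ matter.* Let $f$ be $f_0$ or $f_H$, and let $S\notin\mathcal C$. If $S$ is at distance $t<\rho$ from some $C\in\mathcal C$, then $t\ge1$ and

$$f(S)+y(S)\le(Z-\rho t+\beta)+(2D+Dt)\le Z-\rho+4D.$$

Otherwise, $f(S)+y(S)\le Z-\rho^2+nD=Z-\rho^2/2$. Both bounds are below $Z-3D$, whereas every member of $\mathcal C$ has dissatisfaction at least $Z-3D$. So in both games, the maxima in (A.1) are attained in $\mathcal C$.

*Comparing the two games.* By (A.2), the two maxima for $v_0$ are within $12\eta$ of

$$Z-D+\max\{2\lambda,4\lambda\}\qquad\text{and}\qquad Z-D+\max\{-2\lambda,-4\lambda\}.$$

These expressions differ by $6\lambda$. So (A.1) gives $6|\lambda|\le26\eta$, and then (A.2) gives $|y(C)|\le32\eta$ for all $C\in\mathcal C$.

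In $v_H$, the coalition $H$ shows that the first maximum is at least $Z-D+\beta-32\eta$. The second is at most $Z-D+32\eta$. Their difference is at least $\beta-64\eta=36\eta$, which violates (A.1). ∎

### A.3 Counting queries

**Lemma A.3.** *For each value or separation query, there is at most one $H\in\mathcal H$ for which the answers in $v_0$ and $v_H$ differ.*

*Proof.* This is clear for value queries, since the balls of radius $r$ around the members of $\mathcal H$ are disjoint.

For a separation query, let $F(S)=f_0(S)+y(S)$ and $F^*=\max_{S\in\mathcal S}F(S)$. Call $H\in\mathcal H$ *exposed* if some $S$ with $|S\triangle H|<r$ has $F(S)\ge F^*-\beta$. If $H$ is not exposed, then $v_0$ and $v_H$ have the same maximizers, with the same costs. So it suffices to show that at most one member is exposed.

We first estimate $f_0$ near $\mathcal C$. If $S$ is at distance $t\le2r$ from $C\in\mathcal C$, then

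$$f_0(S)=f_0(C)-2\rho t+\big[-2(|S|-k)^2+\kappa_Ct^2+2\rho t(1-\kappa_C)\big].\tag{A.3}$$

Here $\big||S|-k\big|\le t$ and $2\rho(1-\kappa_C)\le2D/\rho\le1$. So the bracket has absolute value at most $2t^2\le8\beta$.

Suppose that distinct $C,C'\in\mathcal H$ are exposed, with witnesses $S$ and $S'$. Take $U$ and $W$ from Lemma A.1(a). At each agent, the pair of bits $(\mathbf 1_U,\mathbf 1_W)$ is a permutation of the pair $(\mathbf 1_C,\mathbf 1_{C'})$. Apply the same permutations to $(\mathbf 1_S,\mathbf 1_{S'})$. This gives coalitions $\tilde U,\tilde W\in\mathcal S$ with

$$y(\tilde U)+y(\tilde W)=y(S)+y(S'),$$

$$|\tilde U\triangle U|+|\tilde W\triangle W|=|S\triangle C|+|S'\triangle C'|<2r.$$

We have $f_0(U)+f_0(W)=2Z-D$ and $f_0(C)+f_0(C')=2Z-2D$. Applying (A.3) to all four coalitions, we get

$$F(\tilde U)+F(\tilde W)\ge F(S)+F(S')+D-32\beta\ge2F^*+D-34\beta>2F^*.$$

This contradicts the definition of $F^*$. ∎

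*Proof of Theorem 4.2.* Since $\eta/Z=\Theta(1/k)$, for small $\epsilon$ we can choose a large even $k=\Theta(1/\epsilon)$ with $\epsilon Z\le\eta$. In each of our games, an $\epsilon z^*$-perturbed nucleolus is then an $\eta$-perturbed nucleolus.

Suppose that the algorithm makes at most $q$ queries, and choose $H\in\mathcal H$ uniformly at random. By Lemma A.3, its runs on $v_0$ and $v_H$ with the same random choices differ with probability at most $q/|\mathcal H|$. By Lemma A.2, it therefore fails on $v_H$ with probability at least $2/3-q/|\mathcal H|$. Hence $q\ge|\mathcal H|/3=2^{\Omega(1/\epsilon)}$. ∎
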